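# A Short Proof of the Connection between Empirical Bayes Variable Selection and the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yuan and Lin (2005) that relates posterior model probabilities to the LASSO criterion under orthogonal design. For their hierarchical prior, with their calibration $w=1$, the ratio of a posterior probability to its LASSO approximation is the normal expectation of an exponential. Convexity bounds this expectation from above and Jensen's inequality bounds it from below. The two bounds yield both parts of the theorem without optimality equations, sign cases or the evaluation of truncated normal integrals. They hold in finite samples for every model with linearly independent predictors. The approximation part of the theorem therefore comes with an explicit error bound and does not require the model to be regular.

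**Key Words:** LASSO; Posterior model probability; Double exponential prior; Convexity; Jensen's inequality.

## 1 Introduction

We are concerned with Bayesian selection among the submodels of the linear regression

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

in which the design matrix $X$ has columns $x_1,\dots,x_p$. Hierarchical priors, such as those of George and McCulloch (1993) and George and Foster (2000), rank the $2^p$ submodels by posterior probability, and finding the best one can be expensive. The LASSO (Tibshirani, 1996) instead solves one convex problem,

$$\min_\beta\left(\|Y-X\beta\|^2+\lambda\|\beta\|_1\right),\qquad \lambda>0, \tag{1.2}$$

and retains the predictors with nonzero coefficients.

Yuan and Lin (2005) constructed a prior that links the two procedures. Their main result, Theorem 4.1 of their paper, assumes an orthogonal design and a calibration $w=1$ of the hyperparameters. It has two parts. First, a model whose own LASSO fit contains a zero coefficient cannot be a posterior mode. Second, if $\lambda=o(\sqrt n)$, the posterior probability of any other model is asymptotically an explicit function of its minimized LASSO criterion. Their proof factors the posterior into univariate integrals and uses the optimality conditions for zero and nonzero coefficients. For the second part, it fixes the sign of a coefficient, splits the integral at the corner of the penalty, expresses both pieces through the normal distribution function, and applies the mean value theorem. For other designs they give a Laplace approximation without an error bound.

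The integral involved has since been studied by several authors. Hans (2010) showed how to compute it for models of modest size, Miyata (2017) discussed Laplace approximations under $L_1$ priors, and Michoel (2018) derived a stationary phase expansion by Fourier methods. The original argument is nevertheless the only proof of the theorem known to us.

In this paper we obtain both parts from one inequality. The main observation is that the part of the exponent that is not quadratic never has to be integrated exactly. It is enough to know that it is nonnegative and has a small mean. Its mean is easy to bound, because the term involving the residuals is linear and averages to zero. Orthogonality plays no role in this inequality.

The ingredients are familiar. Centering the integral at the LASSO fit and factoring it under orthogonal design are taken from Yuan and Lin (2005). They also obtained our upper bound from the optimality conditions, for nonregular models in their (3.9) and, in nonstrict form, for regular models under orthogonal design. That the LASSO criterion stays convex when its quadratic part is removed is standard; see, for example, the proof of Proposition 2 in Dalalyan, Grappin and Paris (2018). Bounding a marginal likelihood by Jensen's inequality is the basic step of variational methods (Jordan, Ghahramani, Jaakkola and Saul, 1999). Castillo, Schmidt-Hieber and van der Vaart (2015) combined that step with symmetry and the triangle inequality for double exponential priors. Our contribution is to show that these devices replace the calculations in the original proof.

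Section 2 recalls the prior, and Section 3 derives the inequality. Section 4 states the theorem and two complements, and Section 5 summarizes. The entire proof of the theorem is Section 3 together with Appendix A.

## 2 The Hierarchical Model

We identify a model with a set $\gamma\subseteq\{1,\dots,p\}$. Let $X_\gamma$ consist of the columns indexed by $\gamma$, and put $G_\gamma=X_\gamma'X_\gamma$. The prior of Yuan and Lin (2005) is

$$P(\gamma)\propto q^{|\gamma|}(1-q)^{p-|\gamma|}\sqrt{\det G_\gamma},\qquad 0<q<1,$$

with $\det G_\emptyset=1$. Given $\gamma$, the coefficients outside $\gamma$ vanish, and those in $\gamma$ are independent with density $(\tau/2)e^{-\tau|t|}$, where $\tau>0$. Models with singular $G_\gamma$ have probability zero, and we leave them out from now on. Set

$$\lambda=2\sigma^2\tau,\qquad w=\frac{q}{1-q}\,\frac{\tau}{2}\sqrt{2\pi\sigma^2},\qquad L_\gamma(\beta)=\|Y-X_\gamma\beta\|^2+\lambda\|\beta\|_1 .$$

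Multiplying the prior by the likelihood and integrating out the coefficients gives

$$P(\gamma|Y)=C(Y)\,w^{|\gamma|}\,\frac{\sqrt{\det G_\gamma}}{(2\pi\sigma^2)^{|\gamma|/2}}\int_{\mathbb R^{\gamma}}\exp\left(-\frac{L_\gamma(\beta)}{2\sigma^2}\right)d\beta, \tag{2.1}$$

where $C(Y)>0$ is common to all models. For $\gamma=\emptyset$ the integral is read as $\exp(-\|Y\|^2/2\sigma^2)$.

The function $L_\gamma$ is strictly convex and tends to infinity with $\|\beta\|$, so it has a unique minimizer $\beta^*_\gamma$. Write $h(\gamma)=L_\gamma(\beta_\gamma^*)$, with $h(\emptyset)=\|Y\|^2$.

**Definition 2.1** (Yuan and Lin, 2005) *A model $\gamma$ is nonregular if $\beta^*_{\gamma,j}=0$ for some $j\in\gamma$, and regular otherwise.*

In the rest of the paper $w=1$. Our object of study is the ratio of the posterior probability to its LASSO approximation,

$$Q(\gamma)=\frac{P(\gamma|Y)}{C(Y)\exp\left(-h(\gamma)/2\sigma^2\right)}. \tag{2.2}$$

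Note that $Q(\emptyset)=1$.

## 3 Posterior Bounds

Fix a nonempty model $\gamma$ and write $b=\beta^*_\gamma$. Expanding the square gives

$$L_\gamma(b+u)=h(\gamma)+\|X_\gamma u\|^2+D(u), \tag{3.1}$$

where

$$D(u)=\lambda\left(\|b+u\|_1-\|b\|_1\right)-2(Y-X_\gamma b)'X_\gamma u .$$

Substitute $\beta=b+u$ in (2.1). The quadratic term in (3.1) and the determinant factor together form the density of $U\sim N(0,\sigma^2G_\gamma^{-1})$, so

$$Q(\gamma)=E\exp\left(-\frac{D(U)}{2\sigma^2}\right). \tag{3.2}$$

### 3.1 Upper Bound

The function $D$ is convex, and $D(0)=0$. Since $h(\gamma)$ is the minimum of $L_\gamma$, (3.1) shows that $D(u)\ge-\|X_\gamma u\|^2$ for every $u$. Hence, for $0<t\le1$,

$$D(u)\ge \frac{D(tu)}{t}\ge-t\|X_\gamma u\|^2 .$$

Letting $t\downarrow0$ gives $D\ge0$. Moreover, $D$ is continuous, and it is not identically zero because the $L_1$ norm is not affine. It is therefore positive on a nonempty open set, and (3.2) gives $Q(\gamma)<1$.

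### 3.2 Lower Bound

The linear term in $D(U)$ has mean zero, so the triangle inequality gives $ED(U)\le\lambda E\|U\|_1$. Applying Jensen's inequality to (3.2), and including the upper bound, we obtain

$$e^{-\eta(\gamma)}\le Q(\gamma)<1,\qquad\text{where}\quad \eta(\gamma)=\frac{\lambda E\|U\|_1}{2\sigma^2}=\frac{\lambda}{\sigma\sqrt{2\pi}}\sum_{i\in\gamma}\sqrt{(G_\gamma^{-1})_{ii}}. \tag{3.3}$$

The last equality uses $E|Z|=\sqrt{2/\pi}$ for a standard normal $Z$. We set $\eta(\emptyset)=0$.

## 4 Connection with the LASSO

The bounds (3.3) hold for every response $Y$, and $\eta(\gamma)$ does not depend on $Y$. Applied to a single predictor, they give the first part of the following theorem. Applied to the whole model, they give the second. The details are in Appendix A.

**Theorem 4.1** (Yuan and Lin, 2005) *Let $w=1$, $n\ge 2$ and $X'X=(n-1)I_p$.*

*(i) For each nonregular model $\gamma$, some model $\gamma^*$ satisfies $P(\gamma|Y)<P(\gamma^*|Y)$. One may take $\gamma^*=\gamma\setminus\{j\}$ for any $j\in\gamma$ with $\beta^*_{\gamma,j}=0$.*

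*(ii) Fix $\gamma$ and $\sigma^2$, and let $n\to\infty$ with $\lambda=o(\sqrt n)$. Then, uniformly in $Y$,*

$$P(\gamma|Y)\sim C(Y)\exp\left(-\frac{\|Y-X_\gamma\beta^*_\gamma\|^2+\lambda\|\beta^*_\gamma\|_1}{2\sigma^2}\right).$$

The original statement of (ii) assumes that $\gamma$ is regular, which we do not need. Orthogonality can also be relaxed in (ii). If the eigenvalues of $G_\gamma$ are at least $\kappa n$ for a fixed $\kappa>0$, then

$$\eta(\gamma)\le\frac{|\gamma|\lambda}{\sigma\sqrt{2\pi\kappa n}},$$

and (3.3) gives the same conclusion. We claim (i) only for orthogonal designs.

The purpose of the theorem is to justify using the LASSO in place of a search over all models. The bounds (3.3) limit the posterior probability that can be lost in this way. This and the next proposition are proved in Appendix B, and neither is used for Theorem 4.1.

**Proposition 4.1** *Let $w=1$ and let $X$ be arbitrary. Suppose that $\hat\gamma$ is the support of a solution of (1.2) and that the columns of $X_{\hat\gamma}$ are linearly independent. Then*

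$$P(\hat\gamma|Y)\ge e^{-\eta(\hat\gamma)}\max_\gamma P(\gamma|Y).$$

In Theorem 4.1(ii) the model is fixed, as it is in the original proof, which passes to the limit one factor at a time. Under orthogonal design we can say exactly how fast it may grow.

**Proposition 4.2** *Let $w=1$ and $X'X=(n-1)I_p$. Fix $\sigma^2$, and allow $p$, $\lambda$ and the nonempty model $\gamma$ to depend on $n$. If $|\gamma|\lambda=o(\sqrt n)$, then $Q(\gamma)\to1$ uniformly in $Y$. Conversely, if $Q(\gamma)\to1$ uniformly over those $Y$ for which $\gamma$ is regular, then $|\gamma|\lambda=o(\sqrt n)$.*

## 5 Summary

Under the prior of Yuan and Lin (2005) with $w=1$, the ratio of a posterior model probability to its LASSO approximation is $E\exp(-D(U)/2\sigma^2)$ for a centered normal vector $U$. The remainder $D$ is nonnegative and not identically zero, and its mean is at most $\lambda E\|U\|_1$. These facts, with the factorization available under orthogonal design, prove their theorem. They also give a finite sample error bound for every model with linearly independent predictors.

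## Appendix A – Proof of Theorem 4.1

*Proof.* (i) Orthogonality gives $\det G_\gamma=(n-1)^{|\gamma|}$ and

$$L_\gamma(\beta)=\|Y\|^2+\sum_{i\in\gamma}\ell_i(\beta_i),\qquad \ell_i(t)=(n-1)t^2-2t\,x_i'Y+\lambda|t|.$$

Thus $\beta^*_{\gamma,j}$ minimizes $\ell_j$, and the integral in (2.1) factors. For $j\in\gamma$,

$$\frac{P(\gamma|Y)}{P(\gamma\setminus\{j\}|Y)}=\frac{P(\{j\}|Y)}{P(\emptyset|Y)}=Q(\{j\})\exp\left(-\frac{\min_t\ell_j(t)}{2\sigma^2}\right),$$

where the second equality is (2.2). If $\beta^*_{\gamma,j}=0$, then $\min_t\ell_j(t)=\ell_j(0)=0$. The ratio is then $Q(\{j\})$, which is less than one by (3.3).

(ii) By (3.3) and $Q(\emptyset)=1$,

$$1\ge Q(\gamma)\ge\exp\left(-\frac{|\gamma|\lambda}{\sigma\sqrt{2\pi(n-1)}}\right). \tag{A.1}$$

The right side is free of $Y$ and tends to one. ■

## Appendix B – Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The minimum in (1.2) equals $h(\hat\gamma)$, so $h(\hat\gamma)\le h(\gamma)$ for every model $\gamma$. Using the upper bound for $Q(\gamma)$ and the lower bound for $Q(\hat\gamma)$, we get

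$$P(\gamma|Y)\le C(Y)e^{-h(\gamma)/2\sigma^2}\le C(Y)e^{-h(\hat\gamma)/2\sigma^2}\le e^{\eta(\hat\gamma)}P(\hat\gamma|Y).\qquad■$$

*Proof of Proposition 4.2.* The first assertion follows from (A.1). For the converse, let $\delta>0$ and take

$$Y=\left(\delta+\frac{\lambda}{2(n-1)}\right)\sum_{i\in\gamma}x_i .$$

For $i\in\gamma$ we then have $\ell_i(t)=(n-1)\{(t-\delta)^2-\delta^2\}+\lambda(|t|-t)$, which is minimized at $t=\delta$. So $\gamma$ is regular, and

$$D(u)=\lambda\sum_{i\in\gamma}\left(|\delta+u_i|-\delta-u_i\right).$$

Let $Z$ be standard normal, $c=P(Z\le-1)$ and $a=\lambda/(2\sigma\sqrt{n-1})$. For fixed $n$, dominated convergence in (3.2) gives

$$\lim_{\delta\downarrow0}Q(\gamma)=\left(Ee^{-a(|Z|-Z)}\right)^{|\gamma|}\le\left(1-c(1-e^{-2a})\right)^{|\gamma|}\le\exp\left(-c|\gamma|(1-e^{-2a})\right).$$

Uniform convergence of $Q(\gamma)$ to one therefore forces $|\gamma|(1-e^{-2a})\to0$. Since $0\le 1-e^{-2a|\gamma|}\le|\gamma|(1-e^{-2a})$, it follows that $a|\gamma|\to0$, that is, $|\gamma|\lambda=o(\sqrt n)$. ■
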